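# THE SINGULAR PART OF THE ADJOINT FLUX IN BOUNDARY CONTROL OF THE PARABOLIC SIGNORINI PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary control of the heat equation with Signorini conditions is considered in a smooth domain, with bounded data, a quadratic cost and no control constraints. At every local minimizer the normal derivative of the adjoint state is shown to be an integrable function, provided the load is Lipschitz in space and Hölder continuous of order greater than 1/2 in time. Examples show that a singular part can occur when the time exponent equals 1/2, when the space exponent is less than 1, or when the control is constrained.

## 1. INTRODUCTION

This paper deals with the optimality system for the problem of minimizing

$$J(u)=\frac12\int_Q\ell\,(y-y_d)^2+\frac12\int_\Omega\ell_T\,(y(T)-y_T)^2+\frac\alpha2\int_\Sigma u^2 \tag{1.1}$$

over $u\in L^2(\Sigma)$, where $y$ solves the Signorini problem

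$$\begin{aligned}&y_t-\Delta y=0&&\text{in }Q=\Omega\times]0,T[,\\&\partial_\nu y=u+f+\lambda,\quad y\ge0,\quad\lambda\ge0,\quad y\lambda=0&&\text{on }\Sigma=\Gamma\times]0,T[,\\&y(0)=y_0&&\text{in }\Omega.\end{aligned}\tag{1.2}$$

Here $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded domain with $C^\infty$ boundary $\Gamma$, $\alpha>0$, and $f$ is a given load.

Barbu [3, Theorem 2] obtained necessary conditions for this problem, with a general convex cost of control. In them the flux $\partial_\nu p$ of the adjoint state is a Radon measure, and the boundary condition on $\{y>0\}$ is stated for its absolutely continuous part. We ask whether the singular part is really there. It matters because boundary conditions that hold almost everywhere say nothing about such a part.

We show that for bounded data the singular part vanishes at every local minimizer of (1.1), provided $f$ is Lipschitz in space and of class $C^{1/2}\cap H^{1/2}$ in time (Theorem 1). Nothing is assumed about the contact set or the sign of $y-y_d$. The regularity exponents cannot be lowered, and $L^1$ cannot in general be replaced by $L^2$ (Theorem 2). Smoothness of the data alone is not enough: under the constraint $u\le0$ there are $C^\infty$ data for which no adjoint state has an integrable flux (Theorem 3).

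Sensitivity analysis for evolution inequalities of this kind was developed by Jarušek, Krbec, Rao and Sokołowski [12] and by Christof [7], who also derived strong stationarity conditions. To our knowledge, neither these works nor later ones decide whether the flux is a function. Function-valued multipliers are known for mixed control-state constraints (see, e.g., [4]). In (1.2), however, the flux is the multiplier of the pure state constraint $y\ge0$.

The proof examines a typical point of the singular part, near which $p$ turns out to have one sign. If $p\le0$, the system has a monotone structure and difference quotients give a flux in $L^2$. If $p\ge0$, the set $\{\lambda>0\}$ has density zero at the point, and this contradicts a density estimate that we derive from minimality.

Several ideas are borrowed. The density estimate is in the spirit of Alt and Caffarelli [1], and starts from an expansion of the cost of the kind used for second order conditions in [8]. The barrier that gives the sign of $p$ is modelled on [2], and the choice of radii in Lemma 5 on [10]. The vanishing density has an analogue for reflectionless measures [16].

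We write $d(x)=\operatorname{dist}(x,\Gamma)$. The spaces $H^{r,s}(Q)$ and $H^{r,s}(\Sigma)$ are those of [15]. The absolutely continuous and singular parts of a measure $\mu$ on $\Sigma$ are $\mu_a$ and $\mu_s$, and $|E|$ is the Lebesgue or surface measure of $E$.

## 2. THE STATE SYSTEM AND ITS ADJOINT

The following assumption is in force throughout.

(i) The functions $f,y_0,\ell,\ell_T,y_d,y_T$ are bounded and measurable, and $y_0,\ell,\ell_T\ge0$.

By [3, Proposition 1], for each $u\in L^2(\Sigma)$ problem (1.2) has a unique weak solution $y\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$ with $\lambda\in L^2(\Sigma)$. By monotonicity, the map $u\mapsto y$ is Lipschitz and order preserving. The functional $J$ attains its minimum.

Let $F$ and $p_T$ be bounded, and let $\mu$ be a finite measure on $\Sigma$. We say that $p\in L^2(0,T;H^1(\Omega))$ solves

$$-p_t-\Delta p=F\ \text{ in }Q,\qquad\partial_\nu p=-\mu\ \text{ on }\Sigma,\qquad p(T)=p_T\tag{2.1}$$

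if, for all $z\in C^\infty(\bar Q)$ with $z(0)=0$,

$$\int_Qp\,(z_t-\Delta z)+\int_\Sigma p\,\partial_\nu z+\int_\Sigma z\,d\mu=\int_QFz+\int_\Omega p_Tz(T).\tag{2.2}$$

Both $p$ and $\mu$ are determined by $F$, $p_T$ and the trace of $p$ on $\Sigma$.

The Neumann heat kernel of $\Omega$ satisfies

$$0\le\mathcal G(x,\xi,t)\le C(|x-\xi|+t^{1/2})^{-N},\qquad0<t\le2T.\tag{2.3}$$

Hence (2.2) also holds for every solution $z$ of the heat equation with $z(0)=0$ and bounded flux. Indeed, approximating the flux in $L^s(\Sigma)$, $s>N+1$, by functions in $C_c^\infty(\Sigma)$ approximates $z$ uniformly.

We use the standard local energy, supremum and Hölder estimates for conormal problems [14], and the following two facts.

(A) If $w\in L^2(0,T;H^1(\Omega))$ and $w_t\in L^2(0,T;H^{-1}(\Omega))$, then $w\in H^{1,1/2}(Q)$ and its trace is in $H^{1/2,1/4}(\Sigma)$. Every element of $H^{1/2,1/4}(\Sigma)$ is the normal derivative of a function in $H^{2,1}(Q)$ with zero trace [15].

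(B) Let $w\in L^2(0,T;H^1(\Omega))$ vanish for $t$ near $0$ and $T$. If $w_t+\Delta w\in L^2(Q)$ and the trace of $w$ is in $H^{1,1/2}(\Sigma)$, then $\partial_\nu w\in L^2(\Sigma)$ [6], [9].

**PROPOSITION 1.** *If $u+f\in H^{1/2,1/4}(\Sigma)$, then $y\in H^{2,1}(\Omega\times]\tau,T[)$ for every $\tau>0$.*

*Proof.* By (A), choose $\Psi\in H^{2,1}(Q)$ with $\Psi=0$ and $\partial_\nu\Psi=u+f$ on $\Sigma$. Then $w=y-\Psi$ satisfies the homogeneous Signorini condition, with source in $L^2(Q)$ and initial value in $L^2(\Omega)$. For this problem Brézis [5] proved that $t^{1/2}w_t\in L^2(Q)$ and $t^{1/2}w\in L^2(0,T;H^2(\Omega))$. ∎

## 3. THE MAIN RESULTS

Consider two conditions on the load.

(ii) $|f(\sigma,t)-f(\sigma',t')|\le C(|\sigma-\sigma'|+|t-t'|^{1/2})$ on $\Sigma$.

(iii) $f\in H^{1/2}(0,T;L^2(\Gamma))$.

Both hold if $f$ is Lipschitz in $\sigma$ and Hölder continuous of order greater than $1/2$ in $t$. Given a control $u^*$ with state $(y^*,\lambda^*)$, put

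$$F=\ell\,(y_d-y^*),\qquad p_T=\ell_T\,(y_T-y^*(T)).\tag{3.1}$$

**THEOREM 1.** *Assume (i), (ii), (iii), and let $u^*$ be a local minimizer of $J$ in $L^2(\Sigma)$. Then there are $p\in L^\infty(Q)\cap H^{1,1/2}(Q)$ and a function $\mu\in L^1(\Sigma)$ which satisfy (2.1), (3.1) and*

$$y^*\mu=0,\qquad p\,\lambda^*=0\qquad\text{a.e. on }\Sigma,\tag{3.2}$$

$$p=\alpha u^*\qquad\text{a.e. on }\Sigma.\tag{3.3}$$

Under (i) alone the same system holds with a measure $\mu$ carried by $\{y^*=0\}$ (Lemma 1). By (3.3) this measure is unique. We call it the *multiplier* of $u^*$.

**THEOREM 2.**

*(a) For every $\Omega$ and $\alpha$ there are data satisfying (i) and (ii), with $f$ independent of $\sigma$, such that $J$ has a unique global minimizer and its multiplier has a nonzero singular part.*

*(b) If $N\ge2$, the same occurs for data satisfying (i) and (iii), with $f$ independent of $t$ and Hölder continuous of every order less than $1$.*

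*(c) For $\Omega=]0,1[$ there are $C^\infty$ data and $\alpha>0$ such that no global minimizer has its multiplier in $L^2(\Sigma)$.*

The convex costs allowed in [3] include pointwise constraints on the control. In that generality the measure cannot be avoided, however smooth the data are.

**THEOREM 3.** *For every $\Omega$ and $\alpha$ there are $C^\infty$ data satisfying (i) such that $u^*=0$ is the unique minimizer of $J$ on $\{u\le0\}$, and the system (2.1), (3.1), (3.2) has no solution with $\mu\in L^1(\Sigma)$.*

## 4. THE APPROXIMATING PROBLEMS

In this section only (i) is assumed. We fix a local minimizer $u^*$ and write $y,\lambda$ for $y^*,\lambda^*$.

We use the approximation of [3, Section 4]. Let $b$ be the mollification of $\min(s,0)$ used there. It is smooth, concave and nondecreasing, with $b(s)=s$ for $s\le-1$ and $b(s)=0$ for $s\ge1$. Replace the boundary condition in (1.2) by $\partial_\nu y+b(y/\varepsilon)=u+f$, add $\frac12\|u-u^*\|_{L^2}^2$ to the cost, and minimize over a closed ball about $u^*$ on which $u^*$ is optimal.

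By the argument of [3, Lemma 1 and (4.13)], the minimizers satisfy $u_\varepsilon\to u^*$ in $L^2(\Sigma)$ and $y_\varepsilon\to y$ in $C([0,T];L^2(\Omega))$, while $\lambda_\varepsilon=-b(y_\varepsilon/\varepsilon)\to\lambda$ weakly in $L^2(\Sigma)$. For small $\varepsilon$ the ball constraint is inactive, so

$$\begin{aligned}&-\partial_tp_\varepsilon-\Delta p_\varepsilon=F_\varepsilon:=\ell(y_d-y_\varepsilon),\qquad p_\varepsilon(T)=\ell_T(y_T-y_\varepsilon(T)),\\&\partial_\nu p_\varepsilon+V_\varepsilon p_\varepsilon=0,\qquad p_\varepsilon=(\alpha+1)u_\varepsilon-u^*\quad\text{on }\Sigma,\end{aligned}\tag{4.1}$$

where $V_\varepsilon=\varepsilon^{-1}b'(y_\varepsilon/\varepsilon)\ge0$. Put $\mu_\varepsilon=V_\varepsilon p_\varepsilon$.

**LEMMA 1.** *The functions $u_\varepsilon,p_\varepsilon,F_\varepsilon,\lambda_\varepsilon$ are bounded by a constant $K$ independent of $\varepsilon$. Along a sequence, $p_\varepsilon\to p$ weakly in $L^2(0,T;H^1(\Omega))$, locally uniformly in $Q$ and strongly in $L^2(\Sigma)$, and $\mu_\varepsilon\to\mu$ weak-star. The limits solve (2.1), (3.1), $p\in H^{1,1/2}(Q)$, $y$ is continuous on $\bar\Omega\times]0,T]$, and*

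$$p=\alpha u^*,\quad p\lambda=0\ \text{ a.e. on }\Sigma,\qquad y=0\ \text{ on }\operatorname{supp}\mu.\tag{4.2}$$

*Proof.* Comparison with the Neumann problem gives

$$|y_\varepsilon(x,t)|\le C+\int_0^t\!\!\int_\Gamma\mathcal G(x,\sigma,t-s)|u_\varepsilon|\,d\sigma\,ds.\tag{4.3}$$

Likewise $|p_\varepsilon|$ is at most the backward Neumann solution with data $|F_\varepsilon|$ and $|p_\varepsilon(T)|$. By the semigroup property and (2.3),

$$|p_\varepsilon|\le C+C\,\mathcal I|u_\varepsilon|,\qquad\mathcal Iv(x,t)=\int_\Sigma\frac{v(\sigma,s)\,d\sigma\,ds}{(|x-\sigma|+|t-s|^{1/2})^N},\tag{4.4}$$

with $C$ independent of $\varepsilon$ and $\alpha$. The operator $\mathcal I$ maps $L^q(\Sigma)$ to $L^{q_1}(\Sigma)$ whenever $1/q-1/q_1<1/(N+1)$. In the limit, $\alpha|u^*|\le C+C\mathcal I|u^*|$, and finitely many iterations show that $u^*$ is bounded. The same iteration then bounds $u_\varepsilon$ uniformly, and hence also $y_\varepsilon$, $F_\varepsilon$ and $p_\varepsilon$.

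Let $K_1\ge\max(1,\|u_\varepsilon+f\|_\infty)$. The constant $-K_1\varepsilon$ is a subsolution of the approximate state equation, so $y_\varepsilon\ge-K_1\varepsilon$ and $0\le\lambda_\varepsilon\le K_1$. The fluxes of $y_\varepsilon$ are therefore bounded, and $y_\varepsilon\to y$ uniformly away from $t=0$. Since $V_\varepsilon=0$ where $y_\varepsilon\ge\varepsilon$, any limit of $\mu_\varepsilon$ vanishes on $\{y>0\}$.

Let $\Phi\ge0$ be smooth with $\partial_\nu\Phi=0$. Testing (4.1) with $\Phi$ times an approximation of $\operatorname{sign}p_\varepsilon$ gives Kato's inequality

$$\int_{t_1}^{t_2}\!\!\int_\Gamma|\mu_\varepsilon|\Phi\le\int_\Omega(|p_\varepsilon|\Phi)(t_2)+\int_{t_1}^{t_2}\!\!\int_\Omega\big(K\Phi-|p_\varepsilon|(\Phi_t-\Delta\Phi)\big).\tag{4.5}$$

The choice $\Phi=1$ bounds $\mu_\varepsilon$ in $L^1(\Sigma)$. A cutoff function of $d/r$ shows that $|\mu_\varepsilon|$ has mass at most $Cr$ in any time interval of length $r^2$. Thus no mass escapes to $t=0$ or $t=T$.

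The energy estimate, interior estimates and (4.1) now give the stated convergences, (2.1) and $p=\alpha u^*$. Fact (A) gives $p\in H^{1,1/2}(Q)$. Finally, concavity implies $-b(s)\le(1-s)b'(s)$. Hence $\lambda_\varepsilon|p_\varepsilon|\le(1+K_1)\varepsilon|\mu_\varepsilon|$, and so $p\lambda=0$. ∎

Near $\Gamma$ we use coordinates $x=(x',x_N)$, where $x_N=d(x)$ and $x'$ describes the nearest point of $\Gamma$ in one of finitely many fixed charts. If $N=1$ there is no $x'$. In these coordinates

$$\Delta=\partial_N^2+\sum_{i,j<N}\partial_i(g^{ij}\partial_j)+\text{first order terms},\qquad\partial_\nu=-\partial_N.\tag{4.6}$$

Given $X_0\in\Sigma$, we translate it to the origin and put

$$Q_r=\{|x_i|\le r\ (i<N),\ 0\le x_N\le r,\ |t|\le r^2\},\qquad\Sigma_r=Q_r\cap\{x_N=0\},$$

$$M(r)=\operatorname*{ess\,sup}_{Q_r}|p|.$$

Here $r\le r_0$, where $Q_{4r_0}$ lies in the chart and away from the initial and final times. Note that $|\Sigma_r|$ is comparable to $r^{N+1}$.

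The functions $w=p_\varepsilon^\pm$ are subsolutions of $-w_t-\Delta w=K$, $\partial_\nu w=0$. They, and their limits $p^\pm$, therefore satisfy

$$\sup_{Q_r}w+\Big(r^{-N}\int_{Q_r}|\nabla w|^2\Big)^{1/2}\le C\Big(r^{-N-2}\int_{Q_{2r}}w^2\Big)^{1/2}+Cr^2.\tag{4.7}$$

By (4.5), $\kappa=K+(\partial_t+\Delta)|p|$ is a nonnegative measure on the open set $Q$. For $\Phi$ as in (4.5), vanishing near the initial and final times, we have

$$\int_Q\Phi\,d\kappa+\int_\Sigma\Phi\,d|\mu|\le\int_Q\big(K\Phi-|p|(\Phi_t-\Delta\Phi)\big).\tag{4.8}$$

To see this, apply the limit of (4.5) to $(1-\zeta)\Phi$, apply the definition of $\kappa$ to $\zeta\Phi$, and let $\zeta\in C_c^\infty(\Omega)$ increase to $1$. In particular,

$$\kappa(Q_r)+|\mu|(\Sigma_r)\le Cr^N(M(2r)+r^2).\tag{4.9}$$

The next lemma expresses minimality beyond the first order conditions.

**LEMMA 2.** *There are $C,E_0>0$ with the following property. Let $\Phi\in H^{2,1}(Q)\cap C(\bar Q)$ be supported in $Q_r$, and let $\lambda'\in L^2(\Sigma)$. Suppose that $y+\Phi\ge0$, $\lambda'\ge0$ and $(y+\Phi)\lambda'=0$ on $\Sigma$, and that*

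$$E:=\|\partial_\nu\Phi\|^2_{L^2(\Sigma)}+r\|\Phi_t-\Delta\Phi\|^2_{L^2(Q)}+\|\lambda'-\lambda\|^2_{L^2(\Sigma)}\le E_0.$$

*Then*

$$\int_\Sigma\Phi\,d\mu+\int_\Sigma p\lambda'\le CE.\tag{4.10}$$

*Proof.* Let $G=\Phi_t-\Delta\Phi$, and let $Z$ solve $Z_t-\Delta Z=G$ with zero initial and boundary values. Then $\|Z\|_{H^{2,1}}\le C\|G\|_{L^2}$. Since $G$ is supported in $\{d\le r\}$, the energy estimate and Poincaré's inequality give $\|\nabla Z\|_{L^2}\le Cr\|G\|_{L^2}$. By the trace inequality,

$$\|\partial_\nu Z\|^2_{L^2(\Sigma)}\le C\|\nabla Z\|_{L^2}\|Z\|_{H^{2,1}}\le Cr\|G\|_{L^2}^2.$$

So $z=\Phi-Z$ solves the heat equation, $z(0)=0$, $z=\Phi$ on $\Sigma$, and

$$\|z\|^2_{C([0,T];L^2)}+\|\partial_\nu z\|^2_{L^2(\Sigma)}\le CE.$$

The pair $(y+z,\lambda')$ is the state of $u^*+h$, where $h=\partial_\nu z-\lambda'+\lambda$. Identity (2.2) holds for $z$, by passage to the limit in (4.1). Together with (4.2) it yields

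$$J(u^*+h)-J(u^*)\le\int_\Sigma ph-\int_QFz-\int_\Omega p_Tz(T)+CE=-\int_\Sigma\Phi\,d\mu-\int_\Sigma p\lambda'+CE.$$

The left side is nonnegative when $E$ is small. ∎

## 5. PROOF OF THEOREM 1

We now assume (ii) and (iii) as well. By Lemma 1, fact (A) and Proposition 1, $y$ is of class $H^{2,1}$ away from $t=0$. It remains to prove that $\mu_s=0$.

**LEMMA 3.** *If $p\le0$ and $\mu\le0$ near $X_0\in\Sigma$, then $\mu$ is a square integrable function near $X_0$.*

*Proof.* Let $\eta\ge0$ be a cutoff with small support, equal to $1$ near $X_0$, with $\partial_\nu\eta=0$. Regard $Y=\eta y$ and $P=\eta p$ as functions on the half-space. Let $\mathcal L=\operatorname{div}(g\nabla)$ be the second order part of (4.6), smoothly extended. Then

$$\begin{aligned}Y_t-\mathcal LY&=G_1,&\partial_\nu Y&=P/\alpha+\eta f+\eta\lambda,\\-P_t-\mathcal LP&=G_2,&\partial_\nu P&=-\eta\mu\ge0.\end{aligned}$$

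Here $G_1\in H^{1,1/2}$, because it is a combination of $y$ and $\nabla y$ with smooth coefficients, and $G_2\in L^2$.

Let $e$ be a tangential coordinate direction or the time direction. Put $v_\pm=v(\cdot\pm he)$ and $Dv=v_+-v$, so that $D^*Dv=2v-v_+-v_-$. On the boundary $Y\ge0$ and $P\le0$. Hence (4.2) gives

$$D^*DY\le0\ \text{ on }\operatorname{supp}(\eta\mu),\qquad D^*DP\ge0\ \text{ a.e. on }\{\eta\lambda>0\}.$$

Test the first equation with $D^*DP$ and the second with $D^*DY$. The latter function is continuous and of class $H^1$ in space and time, so it is admissible by passage to the limit in (4.1). On subtraction the time derivatives cancel, and we obtain

$$\int_{x_N=0}\Big(\frac{|DP|^2}\alpha+D(\eta f)\,DP\Big)\le-\int DG_1\,DP+\int G_2\,D^*DY+\int\nabla P\cdot[D^*D,g]\nabla Y.\tag{5.1}$$

Suppose first that $e$ is tangential. The commutator is

$$[D^*D,g]v=-(g_+-g)(v_+-v_-)-(g_++g_--2g)v_-.$$

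Since $Y\in H^{2,1}$ and $G_1,P\in H^{1,1/2}$, each term on the right of (5.1) is $O(h^2)$. By (ii), the trace of $P$ has square integrable tangential derivatives.

If $e$ is the time direction, the commutator vanishes. Integrate (5.1) against $h^{-2}dh$ over $]\tau,\infty[$. The first term on the right is bounded by $C\|G_1\|_{H^{1,1/2}}\|P\|_{H^{1,1/2}}$. The second is bounded by $\pi\|G_2\|_{L^2}\|Y_t\|_{L^2}$, because

$$\int_\tau^\infty(2-2\cos h\omega)\,h^{-2}dh\le\pi|\omega|.$$

Using (iii) and letting $\tau\to0$, we find that the trace of $P$ belongs to $H^{1,1/2}(\Sigma)$. Fact (B) gives $\eta\mu\in L^2(\Sigma)$. ∎

We turn to blow-ups at $X_0$. Call a sequence $r_k\to0$ *admissible* if $M(r_k)/r_k\to\infty$ and $M(Rr_k)\le CR\,M(r_k)$ for $1\le R\le r_0/r_k$. For such a sequence let $S_k(x,t)=(r_kx,r_k^2t)$ and

$$p_k=\frac{p\circ S_k}{M(r_k)},\qquad\mu_k(E)=\frac{\mu(S_kE)}{r_k^NM(r_k)}.$$

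The rescaled Laplacians $\Delta_k$ converge to an operator with constant coefficients, which becomes the Laplacian after a linear change of $x'$. For limit functions, "caloric" refers to this operator.

**LEMMA 4.** *Every admissible sequence has a subsequence along which $\mu_k\to\mu_\infty$ locally weak-star, and $p_k\to p_\infty$ locally uniformly in $\{x_N>0\}$ and in every $L^2(Q_R)$ and $L^2(\Sigma_R)$. The function $p_\infty$ is backward caloric, has at most linear growth in the parabolic distance, and is not identically zero. Moreover $\nabla p_\infty\in L^2(Q_R)$ and $\partial_\nu p_\infty=-\mu_\infty$.*

*If $p_\infty\ge0$ and $\mu_\infty=0$, then $p_\infty$ is a constant not less than $c_0$, where $c_0>0$ does not depend on the sequence.*

*Proof.* By (4.7) and (4.9), $\nabla p_k$ is bounded in $L^2(Q_R)$ and $\mu_k$ is locally bounded. The source in the equation for $p_k$ tends to zero uniformly. Interior estimates and the trace inequality give the convergences.

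Since $\sup_{Q_1}|p_k|=1$, estimate (4.7) bounds $\|p_\infty\|_{L^2(Q_2)}$ from below by a fixed positive number. The last assertion follows by even reflection and Liouville's theorem. ∎

We shall use one family of barriers three times. Given a boundary point $(\xi,0,\tau)$, a number $\eta>0$ and $a\in\{0,1,-1\}$, put

$$\psi_a=\eta\big(ax_N+Lx_N^2-|x'-\xi|^2-(t-\tau)^2\big)\tag{5.2}$$

on the strip

$$\mathcal S=\{|x'-\xi|<1,\ |t-\tau|<1,\ 0<x_N<\delta\},\qquad\delta=1/(4L).$$

We fix $L\ge1$ so large that $\pm\partial_t\psi_a-\Delta_k\psi_a\le-\eta$ for large $k$. Then $\psi_a\le0$ on the bottom of $\mathcal S$, $\psi_a\le-\eta/2$ on the sides, and $\psi_a\le\eta/2$ on the top. On the top we also have $\psi_{-1}\le-\eta\delta/2$.

**LEMMA 5.** *At $|\mu_s|$-almost every $X_0\in\Sigma$, one of the following holds.*

*(a) $p\le0$ and $\mu\le0$ near $X_0$.*

*(b) $p\ge0$ and $\mu\ge0$ near $X_0$, $|\Sigma_r\cap\{p=0\}|=o(r^{N+1})$, and*

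$$\frac{M(r)}r\to\infty,\qquad\frac{M(R)}R\le C_1\frac{M(r)}r\quad\text{for small }r\text{ and }r\le R\le r_0.\tag{5.3}$$

*Proof.* Surface measure, $|\mu_a|$ and $\kappa$ are all singular with respect to $|\mu_s|$. The Besicovitch differentiation theorem holds for centered parabolic boxes [11]. Thus, at $|\mu_s|$-almost every point,

$$r^{N+1}+|\mu_a|(\Sigma_r)+\kappa(Q_r)=o\big(|\mu|(\Sigma_r)\big).\tag{5.4}$$

Fix such a point. By (4.9), $M(r)/r\to\infty$. Put

$$H(r)=\sup_{r\le R\le r_0}M(R)/R,$$

and call $r$ *good* if $H(r)\le2M(r)/r$. For each $r$ there is $\hat r\in[r,r_0]$ with $M(\hat r)/\hat r\ge H(r)/2$. This radius is good, and $\hat r\to0$ as $r\to0$. Every sequence of good radii tending to zero is admissible.

*Step 1. The sign of the limit.* Apply Lemma 4 to such a sequence. By (5.4) and (4.9), the rescalings of $\kappa$ tend to zero. Hence $|p_\infty|$ is backward caloric in the open half-space. By (4.8), its even extension is a backward subsolution in the whole space.

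Suppose that $p_\infty$ vanishes at an interior point. By the strong maximum principle it vanishes at all later times. Since $|p_\infty|$ is a subsolution of linear growth, it then vanishes at all earlier times too, contrary to Lemma 4. So $p_\infty$ has a strict sign in the open half-space.

*Step 2. The sign of $p$.* Suppose that $p_\infty>0$. Let $\eta$ be its minimum on $Q_2\cap\{x_N\ge\delta\}$, and put $p_{\varepsilon,k}=p_\varepsilon\circ S_k/M(r_k)$. Fix $k$ large. For all small $\varepsilon$ we have

$$p_{\varepsilon,k}\ge\eta/2\ \text{ on }Q_2\cap\{x_N\ge\delta\},\qquad p_{\varepsilon,k}\ge-\eta/2\ \text{ on }Q_2.$$

The second inequality follows from (4.7), because $p_{\varepsilon,k}^-$ is small in $L^2(Q_4)$.

Center $\psi_0$ at any point of $\Sigma_1$. On the bottom of $\mathcal S$ it satisfies $\partial_\nu\psi_0+V\psi_0\le0$ for every $V\ge0$. The comparison principle for the Robin problem (4.1) gives $p_{\varepsilon,k}\ge\psi_0$ in $\mathcal S$. On the normal segment through the center, $\psi_0\ge0$. Hence $p_{\varepsilon,k}\ge0$ in $Q_1$, and it follows that $p\ge0$ and $\mu\ge0$ near $X_0$.

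If $p_\infty<0$, the same argument applied to $-p_\varepsilon$ gives (a). We continue with the positive case.

*Step 3. A lower bound.* Now $p_k\ge0$ on $\Sigma_2$ for large $k$. Comparison with $\psi_1$ for the Dirichlet problem gives $p_k\ge\eta x_N/2$ in $Q_1$. Every sequence of good radii tending to zero has a subsequence with such a bound. Hence there is $c>0$ such that $p\ge2c\,M(r)x_N/r$ in $Q_r$ for all small good $r$. Applying this at $\hat r$, we get

$$p\ge c\,H(r)\,x_N\quad\text{in }Q_r\tag{5.5}$$

for all small $r$. In particular $M(r)\ge cH(r)r$, which proves (5.3).

*Step 4. The density of $\{p=0\}$.* Fix a small $r$ and let $h=cH(r)$. Let $\Theta$ be smooth and concave, with $\Theta(0)=0$, $\Theta'=1$ on $]-\infty,0]$ and $\Theta'=0$ on $[s,\infty[$. Let $\Phi\ge0$ be smooth and supported in $Q_r$, with $\partial_\nu\Phi=0$.

The function $p_\varepsilon-hd$ has a bounded source and flux $h-\mu_\varepsilon$, and $\mu_\varepsilon\ge0$ on $\Sigma_r$. Testing its equation with $\Phi\,\Theta'(p_\varepsilon-hd)$ and letting $\varepsilon\to0$, we find

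$$h\int_\Sigma\Phi\,\Theta'(p)\le\int_\Sigma\Phi\,d\mu+\int_Q\Theta(p-hd)(\Phi_t-\Delta\Phi)+C_h\int_Q\Phi.$$

By (5.5), $0\le\Theta(p-hd)\le s$ in $Q_r$. Let $s\to0$, and then shrink the support of $\Phi$ towards $\Sigma$ while keeping its trace fixed. The result is $\mu_a\ge h$ a.e. on $\Sigma_r\cap\{p=0\}$. By (5.4) and (4.9),

$$cH(r)\,|\Sigma_r\cap\{p=0\}|\le\mu_a(\Sigma_r)=o\big(r^{N+1}H(r)\big).$$

This proves (b). ∎

**LEMMA 6.** *Let $X_0\in\Sigma$ satisfy $y(X_0)=0$ and (5.3), and suppose that $p\ge0$ and $\mu\ge0$ near $X_0$. Then*

$$\limsup_{r\to0}\ r^{-N-1}|\Sigma_r\cap\{\lambda>0\}|>0.$$

*Proof.* Suppose that the density is zero. By (5.3), every sequence $r_k\to0$ is admissible. Put

$$v=y+f(X_0)x_N,\qquad U(r)=r^{3/2}\sup_{r\le R\le r_0}R^{-5/2}\sup_{Q_R}|v|.$$

Then $v=y$ on $\Sigma$, the function $v_t-\Delta v$ is bounded, and $\partial_\nu v=p/\alpha+\lambda+f-f(X_0)$.

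*Step 1. Blow-ups of the state.* Let $r_k\to0$, and let $a_k$ satisfy $U(r_k)+M(r_k)\le Ca_k$. Put

$$v_k=\frac{v\circ S_k}{r_ka_k},\qquad\lambda_k=\frac{\lambda\circ S_k}{a_k}.$$

Then $|v_k|\le CR^{5/2}$ on $Q_R$ for $1\le R\le r_0/r_k$. Since $r_k/a_k\to0$, condition (ii) gives, locally uniformly,

$$(\partial_t-\Delta_k)v_k=o(1),\qquad\partial_\nu v_k=\frac{M(r_k)}{\alpha a_k}\,p_k+\lambda_k+o(1).\tag{5.6}$$

As $v_k\ge0$ on the boundary, comparison with $\psi_{-1}$ for large $\eta$ gives $v_k\ge-C_Rx_N$ in $Q_R$. Because $v_k\in H^{2,1}(Q_R)$, it is $C^1$ on almost every normal segment. Hence $\partial_\nu v_k\le C_R$ a.e. on $\Sigma_R\cap\{v_k=0\}$. By (5.6), $\lambda_k$ is bounded on $\Sigma_R$, and the density assumption yields

$$\lambda_k\to0\quad\text{in }L^2(\Sigma_R).\tag{5.7}$$

The fluxes of $v_k$ are locally bounded. So a subsequence converges to a caloric function $v_\infty$, locally uniformly up to the boundary.

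Suppose that $\partial_\nu v_k$ tends to a constant $\gamma$ in every $L^2(\Sigma_R)$. By reflection and Liouville's theorem, $v_\infty+\gamma x_N$ is a caloric polynomial of parabolic degree at most $2$, even in $x_N$. Its trace is nonnegative for all $(x',t)$ and vanishes at the origin. Therefore

$$v_\infty+\gamma x_N=q(x')-c_qx_N^2,\tag{5.8}$$

where $q$ is a nonnegative quadratic form, and $c_q=0$ if $q=0$. By the local energy estimate, $\nabla v_k\to\nabla v_\infty$ in every $L^2(Q_R)$.

*Step 2. The ratio $U(r)/M(r)$ does not tend to infinity.* Suppose it does. Take any sequence $r_k\to0$ and put $a_k=U(r_k)$. Along a subsequence, Lemma 4 applies, (5.8) holds with $\gamma=0$, and $\sup_{Q_1}|v_\infty|\le1$. For $0<\theta<1$, the definition of $U$ and the homogeneity of $v_\infty$ give

$$\frac{U(\theta r_k)}{U(r_k)}\to\max\Big(\theta^{3/2},\ \theta\sup_{Q_1}|v_\infty|\Big).$$

If $q=0$, this limit is $\theta^{3/2}$, while $M(\theta r_k)/M(r_k)\ge\theta/C_1$ by (5.3).

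If $q\ne0$, the limit is at most $\theta$. In this case (4.2) shows that $\mu_\infty$ is supported in $\{q=0,\ x_N=0\}$. This set is the product of the time axis and a subspace of $\mathbb R^N$ of codimension at least two. There are cutoffs $\chi_j(x)$, equal to $1$ near that subspace, which tend to $0$ in $H^1_{\rm loc}$. Test the equation for $p_\infty$ with $\chi_j\Phi$, where $\Phi$ is any test function. Since $\nabla p_\infty$ is locally square integrable, we get $\mu_\infty=0$. Lemma 4 then gives $\liminf M(\theta r_k)/M(r_k)\ge c_0$.

The two cases together show that

$$\limsup_{r\to0}\frac{U(\theta r)/M(\theta r)}{U(r)/M(r)}\le\max\big(C_1\theta^{1/2},\ \theta/c_0\big).$$

For small $\theta$ the right side is less than $1$. This is incompatible with $U/M\to\infty$.

*Step 3. Raising the state.* By Step 2 there is a sequence $r_k\to0$ with $U(r_k)\le CM(r_k)$. Take $a_k=M(r_k)$ and pass to a convergent subsequence. Under the rescaling, both sides of (4.10) are multiplied by $r_k^{N+1}a_k^2$, which tends to zero. So, for large $k$, Lemma 2 applies to $v_k,\lambda_k,p_k,\mu_k$ with a fixed constant, as long as the rescaled quantity $E$ stays bounded.

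Let $\phi\ge0$ be smooth and supported in $Q_R$, and let $s>0$. Take $\Phi=s\phi$, and let $\lambda'$ equal $0$ on $\Sigma_R$ and $\lambda_k$ elsewhere. By (4.10) and (5.7),

$$s\int\phi\,d\mu_\infty\le C_\phi s^2.$$

Since $s$ is arbitrary and $\mu_\infty\ge0$, we get $\mu_\infty=0$. By Lemma 4, $p_\infty$ is a positive constant. By (5.6) and (5.7), formula (5.8) holds with $\gamma=p_\infty/\alpha$.

*Step 4. Lowering the state.* Let $\chi$ be a cutoff at scale $s$, with $0\le\chi\le1$, $\chi=1$ on $Q_s$, support in $Q_{2s}$, and $\partial_\nu\chi=0$. Take

$$\Phi=-\chi\,(v_k+\gamma x_N),\qquad\lambda'=\lambda_k+s\,1_{\Sigma_s}.$$

On the boundary $v_k+\Phi=(1-\chi)v_k$, so this pair is allowed in Lemma 2. Also $\Phi=0$ on $\operatorname{supp}\mu_k$.

As $k\to\infty$, $\partial_\nu\Phi\to0$ in $L^2$. By (5.8), the limit of $v_k+\gamma x_N$ is $O(s^2)$ on $Q_{2s}$ and its gradient is $O(s)$. So $(\partial_t-\Delta_k)\Phi$ converges in $L^2$ to a function that is supported in $Q_{2s}$ and bounded independently of $s$. Thus $\limsup_kE\le Cs^{N+3}$, and (4.10) gives

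$$p_\infty\,s^{N+2}\le Cs^{N+3}.$$

This is false for small $s$. ∎

We can now finish the proof of Theorem 1. By (4.2), $y(X_0)=0$ at $|\mu_s|$-almost every point, and $\{\lambda>0\}\subset\{p=0\}$ up to a null set. Lemma 6 therefore excludes alternative (b) of Lemma 5. By Lemma 3, the points where (a) holds form an open set on which $\mu_s$ vanishes. Hence $\mu_s=0$, and the remaining assertions follow from Lemma 1. ∎

## 6. PROOF OF THEOREM 2

Parts (a) and (b) rest on the same observation. Suppose that $p\in C(\bar Q)$ solves (2.1) with bounded $F$, and that $p\le0$ and $\mu\le0$ on $\Sigma$. Choose

$$y_0=0,\qquad\ell=\ell_T=1,\qquad y_d=F,\qquad y_T=p(T),\qquad f=-p|_\Sigma/\alpha.$$

The control $u^*=p|_\Sigma/\alpha$ has state $y^*=0$, $\lambda^*=0$. Let $u$ be any bounded control, with state $(y,\lambda)$. Then $\lambda$ is bounded, as in the proof of Lemma 1, and (2.2) with $z=y$ gives

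$$J(u)-J(u^*)\ge-\int_\Sigma y\,d\mu-\int_\Sigma p\lambda+\frac\alpha2\|u-u^*\|_{L^2}^2\ge\frac\alpha2\|u-u^*\|_{L^2}^2.$$

By continuity the resulting inequality extends to all $u\in L^2(\Sigma)$. So $u^*$ is the unique global minimizer and $\mu$ is its multiplier. It remains to construct $p$.

(a) There is a nonzero positive singular measure $m$ on the line whose distribution function belongs to the Zygmund class [13]. After a translation and multiplication by a smooth cutoff, we may assume that $m$ has compact support in $]0,T[$. By [17, Chapters II and XII], $m(I)\le C|I|\log(1/|I|)$ for short intervals $I$, and the fractional integral of $m$ of order $1/2$ is of class $C^{1/2}$. Put

$$R(s,t)=\int_{\tau>t}\frac{e^{-s^2/(4(\tau-t))}}{\sqrt{\pi(\tau-t)}}\,dm(\tau),\qquad s\ge0.$$

This function is bounded and continuous, and $R(0,\cdot)\in C^{1/2}$. It satisfies $R_t+R_{ss}=0$ and $-R_s(0,\cdot)=m$, and $|R_s|\le C\log(2/s)$ for $0<s\le1$. With a cutoff $\chi$ of small support, equal to $1$ near $0$, define

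$$p=\chi(d)\Big[\big(1-\tfrac12d\,\Delta d\big)R(d,t)-K_1d\Big]-K_2.$$

In $p_t+\Delta p$ the coefficient of $R_s$ is $O(d)$, so $F$ is bounded. On $\Sigma$,

$$p=R(0,t)-K_2,\qquad-\mu=d\sigma\otimes m+\big(\tfrac12R(0,t)\Delta d+K_1\big)\,d\sigma\,dt.$$

For large $K_1$ and $K_2$ the signs are as required. The load $f$ depends only on $t$ and satisfies (ii), and $\mu_s\ne0$.

(b) In a chart of $\Gamma$, let $m_1$ be the product of a rescaled copy of $m$ with Lebesgue measure on a small $(N-2)$-dimensional cube. It is singular, and it gives mass at most $Cr^{N-1}\log(1/r)$ to balls of small radius $r$. Let $R-\Delta R=0$ in $\Omega$ and $\partial_\nu R=m_1$ on $\Gamma$. The gradient bound for the Neumann function yields

$$|\nabla R(x)|\le C\int_\Gamma|x-\sigma|^{1-N}dm_1(\sigma)\le C\big(1+\log^2d(x)\big).$$

Thus $R\in W^{1,s}(\Omega)$ for all $s<\infty$, so $R$ is Hölder continuous of every order less than $1$. Take $p=R-\max R$.

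(c) Take $y_0=0$, $\ell=1$ and $\ell_T=0$. Let $f=f(t)$ be smooth, equal to $-1$ for $t\le T/3$ and to $2$ for $t\ge2T/3$. By (4.3), we can choose a constant $y_d$ such that $y_d-y_\varepsilon\ge1$ whenever $|u_\varepsilon|\le1$.

Let $u^*$ be a global minimizer. The constant in (4.4) does not depend on $\alpha$ or $u^*$. So for large $\alpha$ we have $|u^*|\le1$ and $|u_\varepsilon|\le1$. Then $F_\varepsilon\ge1$, and therefore $p\ge0$ and $\mu\ge0$.

The state vanishes for $t\le T/3$ and is positive on $\bar\Omega$ for $t>2T/3$. Hence there is a contact point $X_0=(\sigma_0,t_0)\in\Sigma$ with $t_0$ maximal. For $t>t_0$ we have $\mu=0$, and so $p\ge T-t$. In particular $M(r)$ lies between two positive constants, and (5.3) holds.

By Lemma 6 and (4.2), the zero set of $p(\sigma_0,\cdot)$ has positive upper density at $t_0$. Thus, for a sequence of intervals $I$ shrinking to $t_0$,

$$\int_I\int_I\frac{|p(\sigma_0,t)-p(\sigma_0,s)|^2}{|t-s|^2}\,dt\,ds\ge c>0.$$

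So $p(\sigma_0,\cdot)$ is not of class $H^{1/2}$ near $t_0$. If $\mu$ were in $L^2(\Sigma)$, this trace would be a fractional integral of order $1/2$ of an $L^2$ function, plus a function of class $H^{3/4}$. It would then belong to $H^{1/2}$, a contradiction. ∎

*Remark.* For $N=1$, the property $p_t\in L^2(0,T;(H^1(\Omega))')$ implies $\mu\in L^2(\Sigma)$. Part (c) shows that this property, which is among the assertions of [3, Theorem 2], can fail. It has not been used here. We do not know whether the multiplier in Theorem 1 always belongs to $L^q_{\rm loc}(\Sigma)$ for some $q>1$.

## 7. PROOF OF THEOREM 3

Call a set *elementary* if it is a finite union of open intervals with closure in $]0,T[$. In operations on such sets we ignore finitely many points.

For disjoint elementary sets $D$ and $O$, let $z[D,O]$ be the solution of the heat equation with $z(0)=0$ and the boundary conditions

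$$z=0\ \text{ for }t\in D,\qquad z=1\ \text{ for }t\in O,\qquad\partial_\nu z=0\ \text{ at other times}.$$

It is obtained by solving finitely many problems in succession, and $0\le z\le1$. Put

$$e(D,O)=\int_Qz[D,O].$$

Either or both of the Dirichlet conditions may be approximated by the Robin conditions $\partial_\nu z+kz=0$ and $\partial_\nu z+k(z-1)=0$. The approximations lie between $0$ and $1$. They converge to $z[D,O]$ in $L^2(Q)$ as $k\to\infty$, by the strong convergence of the Robin semigroups to the Dirichlet semigroup.

**LEMMA 7.** *There are $c>0$ and elementary sets $A_j,O_j$ with the following properties, where $D_j=A_1\cup\dots\cup A_{j-1}$. The sets $D_j$ and $O_j$ are disjoint, and*

$$A_j\cup O_{j+1}\subset O_j,\qquad|O_j|\to0,\qquad e(D_j,A_j)>c.$$

*Proof.* Fix disjoint elementary sets $D,O$ and an integer $m\ge2$. Split $O$ into the sets

$$O_n^i=\{t\in O:\lfloor nt\rfloor\equiv i\ (\mathrm{mod}\ m)\},\qquad1\le i\le m.$$

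Their characteristic functions converge weak-star to $m^{-1}1_O$ as $n\to\infty$.

Replacing the condition $z=1$ on $O_n^i$ by the Robin condition with coefficient $k$ gives a lower bound for $z[D,O_n^i]$. For fixed $k$, these Robin solutions are bounded in $L^2(0,T;H^1(\Omega))$, with time derivatives bounded in $L^2(0,T;H^{-1}(\Omega))$. Their traces are therefore compact in $L^2(\Sigma)$. As $n\to\infty$ they converge to the Robin solution with coefficient $k/m$ on $O$. Letting $k\to\infty$, we obtain

$$\liminf_{n\to\infty}e(D,O_n^i)\ge e(D,O).\tag{7.1}$$

By linearity in the Dirichlet data, the $m$ numbers $e(D\cup(O\setminus O_n^i),O_n^i)$ add up to $e(D,O)$. So for each $n$ there is an $i$ with

$$e(D\cup O_n^i,\ O\setminus O_n^i)\ge(1-1/m)\,e(D,O).\tag{7.2}$$

Start with $D_1=\emptyset$, $O_1=]T/3,2T/3[$ and $c=e(D_1,O_1)/2$. Suppose that $e(D_j,O_j)>c$. Taking first $m$ and then $n$ large in (7.1) and (7.2), we find $A_j\subset O_j$ such that

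$$e(D_j,A_j)>c,\qquad e(D_{j+1},O_j\setminus\bar A_j)>c.$$

A second use of (7.1), with $m=3$, gives $O_{j+1}\subset O_j\setminus\bar A_j$ with $|O_{j+1}|\le|O_j|/2$ and $e(D_{j+1},O_{j+1})>c$. ∎

Let $A=\bigcup_jA_j$. This set is open. It is contained in $D_j\cup O_j$ for every $j$, so $|\bar A\setminus A|=0$. Choose smooth nonnegative functions $\phi(t)$ and $\lambda^*(t)$ such that

$$\{\phi=0\}=\bar A,\qquad\phi=1\ \text{ near }t=0,\qquad\{\lambda^*>0\}=A.$$

Let $y^*\in C^\infty(\bar Q)$ solve the heat equation with initial value $y_0=1$ and boundary values $\phi$. Put

$$f=\partial_\nu y^*-\lambda^*,\qquad\ell=1,\qquad\ell_T=0,\qquad y_d=y^*+1.$$

Then $(y^*,\lambda^*)$ is the state of $u^*=0$. If $u\le0$, then $y\le y^*$, and hence $J(u)\ge J(0)+\frac\alpha2\|u\|_{L^2}^2$. So $0$ is the unique constrained minimizer.

Suppose that $(p,\mu)$ solves (2.1), (3.1), (3.2) with $\mu\in L^1(\Sigma)$. Then $F=1$ and $p_T=0$. Moreover $p=0$ a.e. on $\Gamma\times A$, and $\mu=0$ a.e. outside that set.

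Let $z_k$ be the approximation of $z[D_j,A_j]$ with Robin conditions on both sets. Its flux is bounded and vanishes outside $\Gamma\times A$. Therefore (2.2) reduces to

$$\int_Qz_k=\int_{\Gamma\times A}z_k\,\mu.$$

By the energy estimate, $z_k\to0$ in $L^2(\Gamma\times D_j)$. Since $0\le z_k\le1$ and $A\setminus D_j\subset O_j$, the limit $k\to\infty$ gives

$$c<e(D_j,A_j)\le\int_{\Gamma\times O_j}|\mu|.$$

The right side tends to zero as $j\to\infty$. This contradiction proves Theorem 3. ∎
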